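# How Robust Can a Few Alternate Routes Be?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A set of alternate routes can be scored by its *connectivity threshold*: the largest rate of independent edge failures at which the union of the routes still joins the origin to the destination with probability 1/2. We ask how much of a network's own threshold the best $\ell$ routes can keep. We prove that every acyclic network with $n$ nodes and threshold $\theta$ has, for each integer $k\ge1$, at most $n^{1/k}$ routes whose threshold is at least $(\theta/2k)^{O(k)}/\log n$. In particular, if $\theta=n^{-o(1)}$, then $n^{o(1)}$ routes have threshold $n^{-o(1)}$. A version with a length budget holds in all graphs, with walks as routes. A nearly exponential loss in $k$ cannot be improved: we give planar networks of degree three and constant threshold in which any $n^{1/k}$ routes have threshold $O(2^{-k/24})$, for all $k\le\log n$. For series-parallel networks and $2\le\ell\le n^{1/\log\log n}$, the worst-case fraction of the threshold kept by the best $\ell$ routes is $n^{-\Theta(1/\log\ell)}$.

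**KEYWORDS:** alternates, network reliability, percolation, hypercontractivity

## 1 INTRODUCTION

A navigation system that stores several routes can respond to a closure by switching between them where they meet. Its robustness therefore depends on their union, the *alternates graph*. Sinop, Fawcett, Gollapudi and Kollias [13] measure this robustness by deleting edges at random and recording the deletion rate at which the destination becomes unreachable with probability 1/2. They use this threshold to compare three ways of generating alternates, one of which decomposes an electrical flow.

That comparison does not say how well *any* method could do. A single route with $D$ edges has threshold of order $1/D$, while the network around it may tolerate a constant failure rate. How many routes are needed to close this gap?

Simple examples suggest that a logarithmic number might suffice. A chain of $n$ wide bundles of parallel roads, for instance, has constant threshold after keeping only $O(\log n)$ roads in each bundle. We show that the worst case is quite different. Keeping a constant threshold can take polynomially many routes. On the other hand, every acyclic network with constant threshold has subpolynomially many routes that lose only a subpolynomial factor.

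### 1.1 Our Contributions

Acyclic networks are the main setting. All routes obtained by decomposing an electrical flow lie in one such network, formed by orienting each edge along its current. Let $\theta$ be the threshold of the acyclic network.

Our main result is that, for every integer $k\ge1$, some set of at most $n^{1/k}$ routes has threshold at least $(\theta/2k)^{O(k)}/\log n$ (Corollary 1). The construction samples failure scenarios and recursively recombines their shortest paths. It also respects a length budget, and in that form it applies to any directed or undirected graph, provided routes may revisit nodes (Theorem 2). For fixed $k$ it runs in expected quasi-polynomial time.

We then give series-parallel networks with $\theta\ge1/25$ in which any $\ell$ routes have threshold at most $3n^{-1/(12\log 2\ell)}$ (Theorem 3). For constant $\theta$ and $k\le\log n$, the best guarantee for $n^{1/k}$ routes therefore lies between

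$$\frac{2^{-O(k\log 2k)}}{\log n}\qquad\text{and}\qquad O\big(2^{-k/24}\big).$$

For series-parallel networks we determine the order of the exponent, for every $\theta$ and all $2\le\ell\le n^{1/\log\log n}$ (Corollary 2). Finally, we show that the electrical flow algorithm of [13] can miss the optimum by a factor $\Omega(\sqrt n/\log n)$ (Proposition 1).

These are asymptotic results, and the constants in Theorem 2 are far too large for practical use. That theorem is also weak when $\theta$ is polynomially small.

### 1.2 Related Work

We know of no earlier general bound on the threshold attainable with a given number of routes, beyond the bound for a single path.

*1.2.1 Alternates and Reliable Subgraphs.* The via-node and penalty methods are studied in [1, 3], and the threshold we use comes from [13]. The closest optimization problem is the most reliable subgraph problem. Hintsanen and Toivonen [8] give heuristics for it, and Hintsanen, Toivonen and Sevon [9] assemble a subgraph from sampled paths. Feng, Fu and Guo [6] recently gave an approximation scheme for *evaluating* two-terminal reliability.

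*1.2.2 Sparse Structures Under Failures.* Chechik et al. [5] and Vondrák [14] construct sparse subgraphs that approximately preserve reliabilities and distances, respectively, under random failures. These subgraphs serve all pairs and have at least linear size, so they give no sublinear bound on the number of routes for one pair. Replacement path coverings [15] handle $f$ adversarial failures. Their size, recently determined almost exactly [4], is exponential in $f$, whereas we face polynomially many failures.

*1.2.3 Techniques.* We borrow three ideas. Planting a sparse random set inside a denser one and studying the posterior is used in the proof of the spread lemma in [11]. Choosing a useful sample from a shared list, at a cost governed by a likelihood ratio, comes from channel simulation [7]. Hypercontractivity of Markov operators is classical [2, 12]. Our lower bound uses iterated composition in the style of Moore and Shannon [10].

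## 2 PRELIMINARIES

A *network* is a simple graph $G=(V,E)$ on $n$ nodes with lengths $w_e\ge0$, a source $s$, and a destination $t\neq s$ reachable from $s$. We write $\log$ for $\log_2$.

**Routes.** A *route* is a walk from $s$ to $t$. In an acyclic directed network, every route is a simple path. The *alternates graph* of a set of routes consists of their edges, each usable only in the directions in which the routes traverse it.

**Thresholds.** At *rate* $q$, each edge fails independently with probability $q$. A graph *survives* if it contains a route with no failed edge. Its threshold $\theta(\cdot)$ is the largest rate at which it survives with probability at least $1/2$. For acyclic $G$, let $\theta_\ell(G)$ be the largest threshold of an alternates graph of at most $\ell$ routes.

**Series-Parallel Networks.** These are obtained from single directed edges by composing two networks at a time, in series or in parallel. The networks that occur in such a construction of $G$ are its *parts*.

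### 2.1 Thinning a Failure Set

We will compare a dense failure set $S$ with a sparse random subset $F$. The next inequality limits how much $F$ can reveal about an event determined by $S$. It is a hypercontractive estimate of a standard type, and Appendix A.1 proves it with the parameters we need.

**THEOREM 1.** *Let $0<\lambda\le1/2$, $\beta\ge1$ and $0<\gamma\le1$. Put $p=\beta+1$ and $K=\beta\lambda^{-\beta}/\gamma$. Let $S$ be a failure set of rate $\lambda$, and let $F$ keep each edge of $S$ independently with probability $1/K$. Every event $\mathcal A$ determined by $S$ satisfies*
$$\mathbb E\big[\Pr(\mathcal A\mid F)^p\big]\le\Pr(\mathcal A)^{p/(1+\gamma)}.$$

## 3 ALGORITHM FOR FEW ROBUST ROUTES

In this section $G$ may be directed or undirected. Fix a length budget $L>0$, and call a simple $s$–$t$ path *short* if its length is at most $L$. We are given:

- a rate $\theta\in(0,1)$ at which some short path survives with probability at least $1/2$;
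- an integer $D\le n$ such that every short path has at most $D$ edges;
- an integer $k\ge1$.

The idea is as follows. A surviving path can reveal a great deal about the failures it avoids. Now cut the path into $T$ pieces, cut one of these pieces again, and continue down to a single edge. The checkpoints seen along the way take few bits to describe, so by Theorem 1 they say little about a sparse subset of the failures. Checkpoints sampled without knowing that subset are therefore often suitable for it.

We use the parameters
$$T=(2k)^{256k},\quad \beta=32k,\quad p=\beta+1,\quad \gamma=\frac1{4pT\ln n},\quad \lambda=\frac\theta2,\quad R=1+2\ln(2T).$$
Let $K,S,F$ be as in Theorem 1, so that $F$ has rate $q=\lambda/K$. Until the proof of Theorem 2, assume $D\ge T$. Put $h=\lceil\log_T D\rceil$ and $N=T^h$, so that $D\le N\le D^2$.

### 3.1 Partitioning the Scenarios

We call a value of $S$ a *scenario*. Let $\mathcal A_0$ be the set of scenarios in which a short path survives. The union of two independent copies of $S$ has rate at most $\theta$, and a path that avoids the union avoids both copies. Hence $\Pr(\mathcal A_0)^2\ge1/2$, and
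$$\Pr(\mathcal A_0)\ge0.7.\tag{1}$$

**States.** Round each length to $r_e=\lceil n^2w_e/L\rceil$. A *state* is a pair $(v,d)$ with $v\in V$ and $d\in\{0,\dots,n^2+n\}$, so there are at most $n^4$ states. The initial state is $(s,0)$ and the final state is $(t,n^2+n)$.

A step from $(u,d)$ to $(v,d')$ is *legal* if $uv$ is an edge and $d'\ge d+r_{uv}$. An idle step from the final state to itself is also legal. Any legal sequence from the initial to the final state describes a route of length at most $(1+1/n)L$.

For $S\in\mathcal A_0$, take a shortest surviving simple path $v_0,\dots,v_a$, with ties broken by a fixed rule. It is short, so $a\le N$ and its rounded length is at most $n^2+n$. For $i<a$, let $x_i(S)$ consist of $v_i$ and the rounded length of the path up to $v_i$. For $a\le i\le N$, let $x_i(S)$ be the final state. The sequence $x_0(S),\dots,x_N(S)$ is legal and avoids $S$.

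**Tasks.** A *task* of height $j$ is a pair $(I,\mathcal A)$. Here $I=[b,b+T^j]$ is an interval, and $\mathcal A\subseteq\mathcal A_0$ is a nonempty set on which both $x_b$ and $x_{b+T^j}$ are constant. These two values are the task's *end states*. The *root* is $([0,N],\mathcal A_0)$.

If $j\ge1$, divide $I$ into equal intervals $I_1,\dots,I_T$. Partition $\mathcal A$ into *cells* according to the states at the $T-1$ division points. Each cell $\mathcal C$ gives $T$ *subtasks* $(I_c,\mathcal C)$ of height $j-1$. From now on we consider only tasks descended from the root. Two properties follow from the construction.

- **(P1)** For each interval $I$ that occurs, the sets $\mathcal A$ of the tasks $(I,\mathcal A)$ partition $\mathcal A_0$ into at most $M=n^{4Th}$ sets.
- **(P2)** A task of height 0 specifies one legal step. If that step uses an edge, then this edge fails in no scenario of the task.

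### 3.2 Algorithm

RESAMPLE draws several cells and gives the $i$-th one a $1/i$ share of its budget. All draws use fresh randomness.

> **Algorithm 1: RESAMPLE$(\tau,X)$**
>
> **input:** A task $\tau=(I,\mathcal A)$ and a real budget $X\ge1$.
> **output:** A list $\Pi$ of legal sequences joining the end states of $\tau$.
>
> 1. If $\tau$ has height 0, return the list containing its one step.
> 2. Start with $\Pi$ empty. For $i=1,\dots,\lfloor X\rfloor$:
>    - Draw a cell $\mathcal C$ of $\tau$ with probability $\Pr(\mathcal C\mid\mathcal A)$.
>    - For $c=1,\dots,T$, let $\Pi_c\leftarrow$ RESAMPLE$((I_c,\mathcal C),X/i)$.
>    - For each list position, concatenate the entries of $\Pi_1,\dots,\Pi_T$ in that position and append the result to $\Pi$.
> 3. Return $\Pi$.

The next lemma shows that the lists being concatenated have equal sizes.

**LEMMA 1.** *The size of the output depends only on the height $j$ and on $X$, and it is at most $2^jX^2$.*

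PROOF. Call the size $m_j(X)$. Then $m_0(X)=1$, and by induction
$$m_j(X)=\sum_{i\le X}m_{j-1}(X/i)\le2^{j-1}X^2\sum_{i\ge1}i^{-2}\le2^jX^2.\qquad\square$$

### 3.3 Strength of a Task

For a failure set $F$, we define the *strength* $g_\tau(F)\in[0,1]$ of a task recursively. At height 0, it is 0 if the step uses an edge of $F$, and 1 otherwise. At greater heights,
$$g_{(I,\mathcal A)}(F)=\sum_{\mathcal C}\Pr(\mathcal C\mid\mathcal A)\,\min_{1\le c\le T}g_{(I_c,\mathcal C)}(F).\tag{2}$$
The probability that a single sampled route avoids $F$ obeys the same recursion with a product in place of the minimum, and it can be exponentially small. The strength is usually much larger.

**LEMMA 2.** *Let $\omega=(3T)^{-h/\beta}/100$. Then $\Pr[g_{\rm root}(F)\ge\omega]\ge0.6$.*

PROOF. For a task $\tau=(I,\mathcal A)$, define
$$\Psi(\tau)=\mathbb E\left[\frac{\Pr(\mathcal A\mid F)^p}{\big(\Pr(\mathcal A)\,g_\tau(F)\big)^\beta}\right],$$
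where $0/0=0$ and $y/0=\infty$ for $y>0$. Since $p=\beta+1$, Hölder's inequality gives
$$\frac{(\sum_i y_i)^p}{(\sum_i z_i)^\beta}\le\sum_i\frac{y_i^p}{z_i^\beta}$$
for nonnegative $y_i,z_i$. Apply this over the cells of $\tau$, with $y_{\mathcal C}=\Pr(\mathcal C\mid F)$ and $z_{\mathcal C}=\Pr(\mathcal C)\min_c g_{(I_c,\mathcal C)}(F)$. By (2), the left side is the quantity averaged in $\Psi(\tau)$. On the right, the minimum in each denominator produces a maximum over $c$, which we bound by a sum. This gives
$$\Psi(\tau)\le\sum_{\mathcal C}\sum_{c=1}^T\Psi(I_c,\mathcal C).\tag{3}$$

Suppose $\tau$ has height 0. If $g_\tau(F)=0$, its edge lies in $F\subseteq S$, so $\Pr(\mathcal A\mid F)=0$ by (P2). Theorem 1 therefore yields
$$\Psi(\tau)\le\Pr(\mathcal A)^{p/(1+\gamma)-\beta}\le\Pr(\mathcal A)^{1-p\gamma}.$$
Note that $0<p\gamma<1$. By (P1) and concavity, these bounds sum to at most $M^{p\gamma}=\exp(h)\le3^h$ for each unit interval. There are $T^h$ unit intervals, so iterating (3) gives $\Psi({\rm root})\le(3T)^h$.

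Write $y=\Pr(\mathcal A_0\mid F)$ and $g=g_{\rm root}(F)$. Then
$$\mathbb E\big[y^p\,\mathbf 1_{g<\omega}\big]\le\omega^\beta\,\Psi({\rm root})\le100^{-\beta}\le10^{-p}.$$
Jensen's inequality gives $\mathbb E[y\,\mathbf 1_{g<\omega}]\le0.1$. Since $y\le1$, we conclude from (1) that
$$\Pr[g\ge\omega]\ge\mathbb E[y\,\mathbf 1_{g\ge\omega}]\ge\Pr(\mathcal A_0)-0.1\ge0.6.\qquad\square$$

### 3.4 From Strength to Survival

Say that a call to RESAMPLE *withstands* $F$ if the steps in its output that avoid $F$ can be chained into a sequence joining the end states of its task.

**LEMMA 3.** *Fix $F$ and a task $\tau$ of height $j$. If $X\,g_\tau(F)^2\ge(4R)^j$, then RESAMPLE$(\tau,X)$ withstands $F$ with probability at least $1-1/(2T)$.*

PROOF. We use induction on $j$, and write $g=g_\tau(F)>0$. If $j=0$, then $g=1$ and the step avoids $F$.

Let $j\ge1$. For a randomly drawn cell $\mathcal C$, put $Y=\min_c g_{(I_c,\mathcal C)}(F)$, so that $\mathbb EY=g$. There is some $u\in(0,1]$ with
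$$\Pr\big[Y\ge g/(2\sqrt u)\big]\ge u.\tag{4}$$
Otherwise $\Pr[Y\ge y]<g^2/(4y^2)$ for all $y\ge g/2$, and integrating would give $\mathbb EY<g/2+g/2$.

Since $Y\le1$, (4) implies $g^2\le4u$. Hence $R/u\le4R/g^2\le X$, and the algorithm performs every iteration $i\le R/u$. If the cell drawn in such an iteration satisfies the event in (4), then
$$\frac Xi\,Y^2\ge\frac{Xu}{R}\cdot\frac{g^2}{4u}\ge(4R)^{j-1}.$$
By induction and a union bound, all $T$ recursive calls then withstand $F$ with probability at least $1/2$. In that case the whole call does too.

Each of these iterations thus succeeds independently with probability at least $u/2$. There are $\lfloor R/u\rfloor\ge(R-1)/u$ of them, so all fail with probability at most $\exp(-(R-1)/2)=1/(2T)$. $\square$

We can now state the main result.

**THEOREM 2.** *There is an absolute constant $C$ such that the following holds for every directed or undirected network and all $L,\theta,D,k$ as at the start of Section 3. There are at most $D^{1/k}$ routes, each of length at most $(1+1/n)L$, whose alternates graph has this property: at rate*
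$$\frac{(\theta/2k)^{Ck}}{\log n},$$
*it contains a surviving route of length at most $(1+1/n)L$ with probability at least $1/2$. For fixed $k$, a randomized algorithm outputs such routes with probability at least $1/10$, in expected time $n^{O(\log n)}$.*

In an acyclic network, take unit lengths and $L=D=n$ to obtain the following.

**COROLLARY 1.** *For every acyclic network $G$, integer $k\ge1$ and integer $\ell\ge\lfloor n^{1/k}\rfloor$,*
$$\theta_\ell(G)\ge\frac{(\theta(G)/2k)^{Ck}}{\log n}.$$

If $\theta(G)=n^{-o(1)}$, letting $k$ grow slowly gives $n^{o(1)}$ routes with threshold $n^{-o(1)}$. If $\theta(G)$ is constant, taking $k$ near $\sqrt{\log n/\log\log n}$ makes both the number of routes and the reciprocal of their threshold $\exp(O(\sqrt{\log n\log\log n}))$.

PROOF OF THEOREM 2. If $D<T$, output one short path. It survives at rate $1/(2T)$ with probability at least $1/2$, which suffices for large $C$. Otherwise, run RESAMPLE on the root with $X=(4R)^h/\omega^2$. The output sequences are legal, so they describe routes of the required length.

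*Robustness.* By Lemmas 2 and 3, the call withstands an independent $F$ of rate $q$ with probability at least $0.6(1-1/(2T))>0.56$. When it does, the alternates graph contains a surviving route of length at most $(1+1/n)L$. Let $z$ be the probability that the output withstands $F$ with conditional probability at least $1/2$. Then $z+(1-z)/2>0.56$, so $z>1/10$. The rate is
$$q=\frac{(\theta/2)^{32k+1}}{4\beta pT\ln n},$$
which is at least $(\theta/2k)^{Ck}/\log n$ for an absolute constant $C$.

*Number of routes.* By Lemma 1, there are at most
$$2^hX^2\le\big(10^8\cdot32R^2\cdot(3T)^{4/\beta}\big)^h$$
routes. Using $\ln(2k)\le2k-1$, we get $R\le2^{10}k^2$. Hence
$$10^8\cdot32R^2\le2^{52}k^4\le(2k)^{64}=T^{1/(4k)}.$$
Also $(3T)^{4/\beta}\le T^{1/(4k)}$. The number of routes is therefore at most $T^{h/(2k)}\le D^{1/k}$.

*Running time.* There are polynomially many draws. To draw a cell of $(I,\mathcal A)$, sample scenarios until one lies in $\mathcal A$, testing each by a shortest path computation. A given position in the recursion receives the set $\mathcal A$ with probability $\Pr(\mathcal A)/\Pr(\mathcal A_0)$, and a draw there takes $1/\Pr(\mathcal A)$ trials in expectation. By (P1) and (1), each draw takes at most $2M=n^{O(T\log n)}$ trials in expectation. $\square$

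## 4 WORST-CASE EVALUATION

We next show that no method can do much better on networks of constant threshold. We then treat series-parallel networks, and compare the optimum with the electrical flow algorithm.

### 4.1 A Limit for All Methods

Let $G_0$ be a single edge. Form $G_{j+1}$ from two parallel branches, each of which is the series composition
$$\text{edge},\quad G_j,\quad\text{edge},\quad G_j,\quad\text{edge}.$$
The network $G_h$ is series-parallel, has maximum degree at most three, and has $n=(8\cdot4^h-2)/3$ nodes. With unit lengths, all its routes are shortest paths. By symmetry, the electrical flow in the underlying undirected graph uses every edge in its forward direction.

**THEOREM 3.** *The network $G_h$ has $\theta(G_h)\ge1/25$, but for every $\ell\ge1$,*
$$\theta_\ell(G_h)\le3\,n^{-1/(12\log2\ell)}.$$
*In particular, $\theta_\ell(G_h)\le3\cdot2^{-k/24}$ whenever $\ell\le n^{1/k}$ and $1\le k\le\log n$.*

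PROOF. Let $a_j$ be the probability that $G_j$ fails at rate $q$. Then $a_0=q$ and $a_{j+1}\le(3q+2a_j)^2$. At $q=1/25$, induction gives $a_j\le1/25$, which proves the first claim.

Now let $q=2^{-b}$ for an integer $b\ge1$. Let $\sigma_j(\ell)$ be the largest survival probability of a union of at most $\ell$ routes in $G_j$, with $\sigma_j(0)=0$. One of the two branches of $G_{j+1}$ carries at most $\lfloor\ell/2\rfloor$ routes, and the branches fail independently. Therefore
$$1-\sigma_{j+1}(\ell)\ge\big(1-\sigma_j(\lfloor\ell/2\rfloor)^2\big)\big(1-(1-q)\sigma_j(\ell)^2\big).$$

Suppose that $\sigma_j(\lfloor\ell/2\rfloor)\le1/4$ for all $j\ge J$, and put $f_j=1-\sigma_j(\ell)$. For $j\ge J$ we obtain
$$f_{j+1}\ge\tfrac{15}{16}\max\{q,\;f_j(2-f_j)\}.$$
Thus $f_{J+1}\ge15q/16$. While $f_j\le3/4$, it grows by a factor of at least $75/64$ at each level. Once $f_j\ge3/4$, it stays at least $3/4$. Since $(75/64)^5>2$, we have $\sigma_j(\ell)\le1/4$ for all $j\ge J+6b$.

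By induction on $\ell$, it follows that $\sigma_h(\ell)\le1/4$ whenever $h\ge6b(\lfloor\log\ell\rfloor+1)$. Hence $\theta_\ell(G_h)\le2^{-b}$ for $b=\lfloor h/(6\log2\ell)\rfloor$, which is also trivially true when $b=0$. Substituting $h\ge\frac12\log n-1$ gives the displayed bound. The last claim follows from $\log2\ell\le(2\log n)/k$. $\square$

In this family, a constant threshold requires $n^{\Omega(1)}$ routes. Moreover, $\ell/\theta_\ell(G_h)\ge\exp(\Omega(\sqrt{\log n}))$ for every $\ell$, close to the balance point found after Corollary 1.

### 4.2 Series-Parallel Networks

Within its own class, the example above has the right exponent. The following theorem, proved in Appendix A.2, also covers small thresholds and constant numbers of routes.

**THEOREM 4.** *Every series-parallel network $G$ with $m$ edges satisfies, for all $\ell\ge2$,*
$$\theta_\ell(G)\ge\theta(G)\cdot\frac{(4m)^{-4/\log\ell}}{2(1+\ln4m)^2}.$$

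**COROLLARY 2.** *For large $n$ and $2\le\ell\le n^{1/\log\log n}$, the minimum of $\theta_\ell(G)/\theta(G)$ over series-parallel networks with at most $n$ nodes is $n^{-\Theta(1/\log\ell)}$.*

PROOF. These networks have $m\le2n$, and some $G_h$ has between $n/5$ and $n$ nodes. Apply Theorems 3 and 4. The constant and logarithmic factors are absorbed because $n^{1/\log\ell}\ge\log n$. $\square$

### 4.3 Electrical Flow Alternates

The algorithm of [13] uses lengths as resistances. It repeatedly removes a path of largest bottleneck current, does so up to $2\ell$ times, and returns the $\ell$ shortest paths found.

**PROPOSITION 1.** *There are undirected unit-length networks with arbitrarily many nodes $n$ in which $O(\log n)$ routes along the electrical flow have threshold at least $1/4$, while this algorithm achieves only $O(\log n/\sqrt n)$ for every $\ell\le c\sqrt n$. Here $c>0$ is an absolute constant.*

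PROOF. Join $s$ to $t$ by $a\ge2$ disjoint paths of $a$ edges each. In parallel with them, add a chain of $a$ blocks, each consisting of $b=\lceil\log2a\rceil$ parallel two-edge paths. Then $n=\Theta(a^2)$. The chain is a union of $b$ routes, and at rate $1/4$ it fails with probability at most $a(7/16)^b\le1/2$.

Under unit voltage, each edge of the disjoint paths carries current $1/a$, and each edge of the chain carries $1/(2a)$. If $2\ell\le a$, the algorithm therefore returns $\ell$ of the disjoint paths. Their union survives at rate $q$ with probability at most $\ell\exp(-qa)$, so its threshold is at most $\ln(2\ell)/a$. $\square$

## 5 CONCLUSION

We bounded the robustness that a given number of alternates can guarantee. In acyclic networks of constant threshold, the worst-case loss with $n^{1/k}$ routes is exponential in $k$, up to a factor $\log k$ in the exponent and a factor $\log n$ outside it. In series-parallel networks, for $2\le\ell\le n^{1/\log\log n}$, the order of the exponent is settled.

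Three questions remain. Does a bound like Theorem 4 hold in every acyclic network? This would remove both the factor $\log k$ and the high power of $\theta$. Can the routes of Theorem 2 be found in polynomial time? Can they be made simple paths in networks with cycles?

## A APPENDIX

### A.1 Proofs from Section 2

PROOF OF THEOREM 1. Put $r=1+\gamma\le p$ and $Uf=\mathbb E[f(S)\mid F]$. We prove that $\|Uf\|_p\le\|f\|_r$ for all $f\ge0$. The theorem is the case $f=\mathbf 1_{\mathcal A}$.

First suppose there is one edge, and normalize so that $\mathbb Ef=1$. Since $\lambda\le1/2$, both $f$ and $Uf$ take values in $[0,1/\lambda]$. Let $y_1$ be the value of $f$ when the edge is in $S$. It is also the value of $Uf$ when the edge is in $F$. With $q=\lambda/K$ and $v=\operatorname{Var}f$,
$$v=\frac{\lambda}{1-\lambda}(y_1-1)^2,\qquad\operatorname{Var}(Uf)=\frac q{1-q}(y_1-1)^2\le\frac vK.$$
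On $[0,1/\lambda]$, the second derivative of $y^p$ is at most $p\beta\lambda^{1-\beta}$. On $(0,1/\lambda]$, that of $y^r$ is at least $r\gamma\lambda$. Taylor expansion at 1 gives
$$\mathbb E(Uf)^p\le1+\frac{p\beta\lambda^{1-\beta}v}{2K}=1+\frac{p\gamma\lambda v}2,\qquad\mathbb Ef^r\ge1+\frac{r\gamma\lambda v}2.$$
By Bernoulli's inequality, $(\mathbb Ef^r)^{p/r}\ge1+p\gamma\lambda v/2$. This proves the one-edge case.

For more edges, split them into two nonempty sets and write $U=U_1U_2$ accordingly. By induction,
$$\|U_1U_2f\|_p\le\big\|\,\|U_2f\|_{L^r(S_1)}\big\|_{L^p(F_2)}\le\big\|\,\|U_2f\|_{L^p(F_2)}\big\|_{L^r(S_1)}\le\|f\|_r.$$
The middle step is Minkowski's integral inequality, which applies because $p\ge r$. $\square$

### A.2 Proofs from Section 4

PROOF OF THEOREM 4. Write $\theta=\theta(G)$, and set
$$B=\ln4m,\qquad\kappa=\frac{\log4m}{\log\ell},\qquad\alpha=\frac{9^{-\kappa}}{2(1+B)^2}.$$
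Since $\log9<4$, it suffices to find $\ell$ routes that survive at rate $\alpha\theta$ with probability at least $1/2$.

*Pruning.* As long as some part survives at rate $\theta$ with probability less than $1/(4m)$, delete its edges, along with all edges that then lie on no route. Any route that is lost passes between the terminals of that part, so the survival probability of the network drops by less than $1/(4m)$. There are at most $m$ rounds. What remains is a series-parallel network that survives at rate $\theta$ with probability at least $1/4$.

For a part $H$ of this network, let $m_H$ be its number of edges, and let $\exp(-c_H)$ be its survival probability at rate $\theta$. Every part has $c_H\le B$, and the whole network has $c_H\le\ln4$.

*Claim.* For each part $H$ and integer $j\ge1$, there are at most $j$ routes through $H$ whose union fails at rate $\alpha\theta$ with probability at most
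$$\alpha c_H+m_Hj^{-\kappa}.$$

This is trivial for $j=1$. It holds for a single edge because $c_H\ge\theta$. For a series composition, concatenate the routes of the two parts in pairs, repeating routes if needed. Both $c_H$ and $m_H$ add, so a union bound proves the claim.

Now let $j\ge2$, and let $H$ be a parallel composition of parts with parameters $(c_1,m_1)$ and $(c_2,m_2)$. Put $\varepsilon=j^{-\kappa}$. If $m_2\varepsilon\ge\alpha B$, send all $j$ routes through the first part. They fail with probability at most $\alpha B+m_1\varepsilon\le m_H\varepsilon$.

Otherwise, send $\lfloor j/2\rfloor\ge j/3$ routes through each part. By independence and $m_2\varepsilon<\alpha B$, they fail with probability at most
$$(\alpha c_1+3^\kappa m_1\varepsilon)(\alpha c_2+3^\kappa m_2\varepsilon)\le\alpha^2c_1c_2+2\alpha B\,9^\kappa m_H\varepsilon\le\alpha^2c_1c_2+m_H\varepsilon.$$
Let $y_i=1-\exp(-c_i)$. Then $c_i\le(1+c_i)y_i\le(1+B)y_i$, and $y_1y_2=1-\exp(-c_H)\le c_H$. Hence
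$$\alpha^2c_1c_2\le\alpha^2(1+B)^2c_H\le\alpha c_H,$$
which proves the claim.

Apply the claim to the whole pruned network with $j=\ell$. The failure probability is at most $\alpha\ln4+m\ell^{-\kappa}=\alpha\ln4+1/4\le1/2$. $\square$
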